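# A Sharp Analysis of the Approximation Capacity of Deep Generative Networks in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep generative model represents a distribution as the image of simple noise under a neural network. For ReLU networks of width $W$ and depth $L$, the best known bound on the Wasserstein error for an arbitrary distribution on a $d$-dimensional cube is $O((W^2L)^{-1/d})$, and no matching lower bound is known. We show that this rate is not optimal. With weights bounded by $W$, the exact order is $(W^2L^2\log W)^{-1/d}$ for all widths and depths above a constant. More generally, we consider targets in $\mathbb R^d$ whose $k$-point quantization error is at most $k^{-1/s}$. For widths polynomially larger than $d$, their worst-case error has the exact order $(d/(W^2L^2\log W))^{1/s}$, with constants independent of $d$. The upper bound encodes the target as a walk over positions and scales that a network can replay. The lower bound follows from a covering analysis of the generated distributions, and it extends to unrestricted weights with at most a logarithmic loss. We also show that the earlier rate cannot be improved if the weights depend continuously on the target.

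## 1 Introduction

Generative adversarial networks and related models produce samples by passing a latent variable through a neural network. The approximation error of such a model is the distance from the target to the closest distribution that the architecture can produce. Neither more data nor better optimization can reduce it, so its dependence on the width and the depth is a basic question in the theory of these models.

Early results treated structured targets, such as images of compositions of Barron functions [1], uniform and Gaussian laws [2], and histograms [3], [4]. General targets were considered in [3], [5], [6]. To our knowledge, the strongest general bound is due to Yang, Li and Wang [6]. They obtain the Wasserstein error $O((W^2L)^{-1/d})$ in dimension $d$, and $O((d/(W^2L))^{1/s})$ for targets of intrinsic dimension below $s$. Their construction underlies later statistical analyses of generative networks [7], [8].

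The optimal rate has remained open. The construction in [6] spends one parameter on each coordinate of each atom of a discrete approximation, and a dimension count in the same paper shows that its interpolation step cannot be improved. This gives no lower bound on the Wasserstein error. The available lower bounds [2], [4] count affine pieces, so they decay exponentially with the depth and require a latent dimension smaller than $d$.

In this paper we determine the rate. Our contributions are organized as follows.

- In Section 2, we show that a distribution with quantization rate $k^{-1/s}$ can be described to accuracy $\epsilon$ by a walk of $O(\epsilon^{-s})$ steps, each using $O(d)$ bits. This description length is optimal up to a constant independent of $d$ (Theorem 1).
- In Section 3.1, we show that a network can replay a walk of about $W^2L^2\log(W/d)/d$ steps, which gives our upper bound (Theorem 2).
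- In Section 3.2, we prove lower bounds for bounded and for unrestricted weights (Theorem 3). For $s<d$, a single target is hard for all network sizes (Theorem 4). Continuous weight selection cannot beat the rate of [6] (Theorem 5).
- In Section 3.3, we obtain the exact rates. One consequence is that a generator of constant width needs $\Theta(\sqrt m)$ parameters to attain the usual estimation rate from $m$ samples. The construction of [6] uses $\Theta(m)$.

Section 4 compares these results with earlier work and gives the origins of the techniques. Section 5 concludes the paper. The longer proofs are in the appendices.

## 2 General encoding bounds for probability distributions

### 2.1 Problem formulation

Fix $1\le p<q<\infty$ and $s>0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p,q,s$ and may change from line to line. The same applies to constants hidden by $O(\cdot)$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\mathcal W_p$ for the Wasserstein distance of order $p$.

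Let $\sigma(t)=\max\{t,0\}$. The class $\mathcal G(W,L,A)$ consists of the maps
$$g=T_{L'+1}\circ\sigma\circ T_{L'}\circ\cdots\circ\sigma\circ T_1:\mathbb R^\ell\to\mathbb R^d,\qquad 1\le L'\le L,$$
where the $T_i$ are affine, each hidden layer has at most $W$ units, and all weights and biases have magnitude at most $A\in[1,\infty]$. For a latent distribution $\nu$ on $\mathbb R^\ell$, the approximation error of a target $\mu$ is
$$\mathcal E_p(\mu;W,L,A)=\inf_{g\in\mathcal G(W,L,A)}\mathcal W_p(\mu,g_\#\nu).$$
Note that $\mathcal E_p\ge\mathcal E_1$.

We measure the complexity of $\mu$ by its quantization errors
$$e_k(\mu)=\inf_{Q\subset\mathbb R^d,\ 1\le\#Q\le k}\Big(\int\operatorname{dist}(x,Q)^p\,d\mu(x)\Big)^{1/p}.$$
Thus $e_k(\mu)$ is the $\mathcal W_p$ distance from $\mu$ to the distributions with at most $k$ atoms.

**Assumption 1.** *The target satisfies $\int|x|^q\,d\mu\le1$ and $e_k(\mu)\le k^{-1/s}$ for every $k\ge1$.*

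Let $\mathcal P_{d,s}$ be the class of these distributions on $\mathbb R^d$. Up to rescaling, it includes the two standard settings.

- *Bounded moments.* Pierce's lemma [9, Section 6] states that $\int|x|^q\,d\mu\le1$ implies $e_k(\mu)\le C_{d,p,q}k^{-1/d}$. Hence one can take $s=d$.
- *Low intrinsic dimension.* Let $\mu$ be supported in the unit ball. Suppose that for each $r\in(0,1]$, at most $r^{-s}$ balls of radius $r$ cover mass at least $1-r^p$. Taking $r=k^{-1/s}$ gives $e_k(\mu)\le3k^{-1/s}$, whatever the value of $d$.

### 2.2 Encoding distributions as walks

Listing $n$ atoms to accuracy $n^{-1/s}$ takes on the order of $dn\log n$ bits. To remove the logarithm, we describe each atom relative to the previous one. We first fix a dictionary of moves.

**Lemma 1.** *There are $D\le Cd$ and a matrix $H\in[-1,1]^{d\times D}$ such that every $v\in B(0,18)$ satisfies $|v-Hb|\le1$ for some $b\in\{0,1\}^D$.*

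*Proof.* Kashin's theorem [10], [11] gives an absolute constant $K_0$ and an orthogonal matrix $O$ such that every $v$ can be written as $y+Oy'$ with $\|y\|_\infty,\|y'\|_\infty\le K_0|v|/\sqrt d$. Round the coordinates of $y$ and $y'$ to the nearest multiples of $1/\sqrt d$. This changes $y+Oy'$ by at most $1$. It therefore suffices to let $H$ contain $\lceil18K_0\rceil$ copies of each column of $\pm I/\sqrt d$ and $\pm O/\sqrt d$. ∎

**Definition 1.** *Let $0<r_*\le1\le R$ and $w(r)=(r_*/r)^p$. A walk of length $n$ is a sequence of instructions $(j_t,b_t,a_t)\in\{-1,0,1\}\times\{0,1\}^D\times\{0,1\}$. Starting from $r_0=R$, $x_0=0$ and $S_0=0$, it defines*
$$r_t=2^{j_t}r_{t-1},\qquad x_t=x_{t-1}+r_tHb_t,\qquad S_t=S_{t-1}+a_tw(r_t).$$
*We require $r_*\le r_t\le R$, $|x_t|\le2R$ and $1\le S_n\le2$. The sampler of the walk is the function $G$ with $G(z)=x_t$ for $S_{t-1}<z\le S_t$. The law of the walk is the law of $G(Z)$ for $Z$ uniform on $(0,1)$.*

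At each step the walk changes its scale by at most a factor of two, moves in proportion to that scale, and may deposit mass. The amount deposited is determined by the scale, so no probabilities need to be stored. The amount is chosen so that moving any one deposit by its own scale has the same transport cost, $w(r)r^p=r_*^p$.

**Lemma 2.** *For every $n\ge1$ there are $r_*$ and $R\le Cn^C$, depending only on $n,p,q,s$, with the following property. Every $\mu\in\mathcal P_{d,s}$ is within $Cn^{-1/s}$ in $\mathcal W_p$ of the law of a walk of length $n$ with these parameters.*

Appendix A contains the proof.

### 2.3 Covering numbers of the distribution class

The next lemma shows that $d$ bits per atom are also needed. It is proved in Appendix B.

**Lemma 3.** *Let $s\le d$ and $t\ge1$. There are an even integer $n\in[t,Ct]$, a number $\delta\in[cn^{-1/s},1]$, and points $c_1,\dots,c_n\in\mathbb R^d$ at mutual distances at least $4\delta$, with the following properties. For $y\in B(0,1)^n$, let $\mu_y$ be uniform on the points $c_u+\delta y_u$.*

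*(a) Every $\mu_y$ belongs to $\mathcal P_{d,s}$ and is supported in $B(0,1)$.*

*(b) There are $\lceil2^{dn/6}\rceil$ of these measures with mutual $\mathcal W_1$ distances at least $\delta/8$.*

Let $\mathcal N(\mathcal P_{d,s},\epsilon)$ be the least number of $\mathcal W_p$ balls of radius $\epsilon$ that cover $\mathcal P_{d,s}$.

**Theorem 1.** *For $s\le d$ and $0<\epsilon\le c$,*
$$c\,d\,\epsilon^{-s}\le\log\mathcal N(\mathcal P_{d,s},\epsilon)\le C\,d\,\epsilon^{-s}.$$

*Proof.* For given $r_*$ and $R$ there are at most $(6\cdot2^D)^n$ walks of length $n$. The upper bound follows from Lemma 2 with $n=\lceil C\epsilon^{-s}\rceil$. The lower bound follows from Lemma 3 with $t=c\epsilon^{-s}$, where $c$ is small enough that $\delta/8>2\epsilon$. ∎

Theorem 1 gives the amount of information that a generator must hold. We now examine how much of it a network of a given size can store and use.

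## 3 Approximation capacity of generative networks

### 3.1 Upper bounds

A network can store about $W^2L/d$ records of $O(d)$ real numbers each. We use a record to hold the state of a walk together with its next $\Theta(L\log(W/d))$ instructions. The latent variable selects a record, and the remaining layers execute the instructions until the deposited mass exceeds the latent variable.

**Lemma 4.** *Let $V\ge2$ and $J\ge1$ be integers, and set $k=\lceil(\log_2V)/(p+2)\rceil$ and $n=dV^2J^2k$. For every walk of length $n$ and every $\eta\in(0,1)$, there is a ReLU network $g:\mathbb R\to[-2R,2R]^d$ such that*
$$g(z)=G(z)\quad\text{whenever } z\in[0,1]\text{ and }\min_{0\le t\le n}|z-S_t|\ge\eta.$$
*Its width and its weights are at most $CdV$, and its depth is at most*
$$C\Big(J+\frac{\log(R/\eta)}{\log(dV)}\Big).$$

The network is constructed in Appendix C. Combining it with Lemma 2 gives our first main result, proved in Appendix D.

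**Theorem 2.** *Let $\nu$ be uniform on $[0,1]^\ell$ or standard Gaussian on $\mathbb R^\ell$, for any $\ell\ge1$. If $W\ge Cd$ and $L\ge C$, then every $\mu\in\mathcal P_{d,s}$ satisfies*
$$\mathcal E_p(\mu;W,L,W)\le C\left(\frac{d}{W^2L^2\log(W/d)}\right)^{1/s}.$$

The generator therefore performs as well as a quantizer with about $W^2L^2\log(W/d)/d$ atoms is guaranteed to perform. This is larger than the number of atoms in [6] by a factor of order $L\log(W/d)$. The weights are also bounded, which they are not in [6].

### 3.2 Lower bounds

In this section $\nu$ is arbitrary, subject to the following condition on the dimensions.

**Assumption 2.** *The width satisfies $W\ge\max\{2,d,\ell\}$.*

We first bound the number of well-separated targets that one network class can approximate.

**Lemma 5.** *Let Assumption 2 hold and let $\epsilon\in(0,1)$. Let $\mu_1,\dots,\mu_M$ be supported in $B(0,1)$, with mutual $\mathcal W_1$ distances greater than $5\epsilon$. Suppose that $\mathcal E_1(\mu_i;W,L,A)<\epsilon$ for all $i$, and put $\gamma=\log(WL\epsilon^{-1}\log(3M))$.*

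*(a) If $A<\infty$ and $\int\|z\|_\infty\,d\nu\le W$, then*
$$\log M\le CW^2L\,\big(L\log(AW)+\gamma\big).$$
*This also holds with $\sigma$ replaced by any 1-Lipschitz activation satisfying $|\sigma(0)|\le1$.*

*(b) For ReLU networks with $A=\infty$,*
$$\log M\le CW^2L\,\min\{L\gamma,\ WL+\gamma\}.$$

Lemma 5 is proved in Appendix E. Comparing it with Lemma 3 gives our second main result, proved in Appendix F.

**Theorem 3.** *Let $s\le d$ and let Assumption 2 hold. Set $\Lambda=\log(AW)$ in the setting of Lemma 5(a), and $\Lambda=\min\{\log(WL),W\}$ in the setting of Lemma 5(b). Then some $\mu\in\mathcal P_{d,s}$ supported in $B(0,1)$ satisfies*
$$\mathcal E_1(\mu;W,L,A)\ge c\left(\frac{d}{W^2L^2\Lambda}\right)^{1/s}.\tag{1}$$

The hard target in Theorem 3 may depend on the size of the network. This dependence can be removed when $s<d$.

**Theorem 4.** *Let $s<d$ and fix $\nu$. There is a single $\mu\in\mathcal P_{d,s}$ that satisfies (1), with $A=\infty$ and $\Lambda=\min\{\log(WL),W\}$, for all $L\ge1$ and all $W$ allowed by Assumption 2.*

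The weights in Theorem 2 store digits, so they depend discontinuously on the target. The next result shows that any improvement over the earlier rate requires this.

**Theorem 5.** *Let $s\le d\le P$. Let $\Theta:\mathcal P_{d,s}\to\mathbb R^P$ be continuous with respect to $\mathcal W_p$, and let $\Psi$ be any map from $\mathbb R^P$ to distributions on $\mathbb R^d$. Then*
$$\sup_{\mu\in\mathcal P_{d,s}}\mathcal W_1\big(\mu,\Psi(\Theta(\mu))\big)\ge c\,(d/P)^{1/s}.$$

For $P\asymp W^2L$, the right-hand side is the rate of [6]. Theorems 4 and 5 are proved in Appendices G and H.

### 3.3 Exact approximation rates

**Corollary 1.** *Let $\nu$ be as in Theorem 2, with $\ell\le W$.*

*(a) Fix $\beta>0$. For $s\le d$, $W\ge Cd^{1+\beta}$ and $L\ge C$,*
$$\sup_{\mu\in\mathcal P_{d,s}}\mathcal E_p(\mu;W,L,W)\asymp\left(\frac{d}{W^2L^2\log W}\right)^{1/s},$$
*with constants depending only on $p,q,s,\beta$.*

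*(b) Fix $d$. Let $\mathcal M$ be the class of all distributions on $[-1,1]^d$, or the class of all distributions with $\int|x|^q\,d\mu\le1$. For all $W$ and $L$ above a constant,*
$$\sup_{\mu\in\mathcal M}\mathcal E_p(\mu;W,L,W)\asymp(W^2L^2\log W)^{-1/d},$$
*with all constants depending only on $p,q,d$.*

*For fixed $a$, both statements also hold for unrestricted weights whenever $L\le W^a$ or $W\le a$. The constants then depend on $a$ as well.*

*Proof.* In (a) we have $\log(W/d)\ge\frac{\beta}{1+\beta}\log W$, so Theorems 2 and 3 match. In (b), Pierce's lemma places a fixed rescaling of $\mathcal M$ inside $\mathcal P_{d,d}$, and one extra layer undoes the rescaling. The hard targets of Theorem 3 belong to $\mathcal M$. Under either of the final conditions, $\min\{\log(WL),W\}$ is at most a constant multiple of $\log W$. ∎

**Corollary 2.** *In the setting of Corollary 1(b), let $d\ge3$, and let $\mu_m$ be the empirical measure of $m$ independent samples from a distribution $\mu$ on $[-1,1]^d$. Let $\hat g$ minimize $\mathcal W_1(\mu_m,g_\#\nu)$ over $\mathcal G(W,L,W)$ to within $m^{-1/d}$. Then*
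$$\mathbb E\,\mathcal W_1(\mu,\hat g_\#\nu)\le C_d\big(m^{-1/d}+(W^2L^2\log W)^{-1/d}\big).$$
*No estimator with values in this network class has worst-case error of smaller order than the second term.*

*Proof.* The triangle inequality gives
$$\mathcal W_1(\mu,\hat g_\#\nu)\le2\mathcal W_1(\mu,\mu_m)+\mathcal E_1(\mu;W,L,W)+m^{-1/d}.$$
Now use Corollary 1 and the bound $\mathbb E\,\mathcal W_1(\mu,\mu_m)\le C_dm^{-1/d}$ for $d\ge3$ [12]. The error of any estimator in the class is at least $\mathcal E_1(\mu;W,L,W)$, which gives the last claim. ∎

Hence the rate $m^{-1/d}$ is attainable exactly when $W^2L^2\log W\gtrsim m$. At constant width, this means on the order of $\sqrt m$ parameters.

**Remark 1.** Logarithmic gaps remain in two regimes outside Corollary 1. When $d$ grows and $W$ is nearly proportional to $d$, the upper bound has $\log(W/d)$ where the lower bound has $\log W$. When the weights are unrestricted and $L$ is superpolynomial in a growing $W$, the lower bound has $\min\{\log(WL),W\}$ in place of $\log W$.

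## 4 Comparison of the results with earlier literature

### 4.1 Approximation of distributions by neural networks

The closest work is [6]. Under a $q$-th moment bound, its Theorem 2.1 gives the error $O((W^2L)^{-1/d})$, with an additional logarithmic factor when $q\le p+p/d$. Its Theorem 2.4 gives $O((d/(W^2L))^{1/s})$ for $s$ above a suitable dimension of the target. Chakraborty and Bartlett [13] also approximate targets of low intrinsic dimension. Riegler et al. [14] approximate $m$-rectifiable measures using $2^{O(\epsilon^{-m}\log^2(1/\epsilon))}$ networks with quantized weights.

Lower bounds based on the number of affine pieces appear in [2] and [4]. The authors of [4] note a gap between their bounds for histograms and suspect the lower bound to be its cause. The bit complexity of generating networks is compared with quantization bounds in [3].

**Remark 2.** For uniform and Gaussian noise, Theorem 2 improves both rates of [6] for every $q>p$, and keeps the factor $d^{1/s}$. Theorem 3 shows that this factor is necessary. In one respect [6] is more general, since it allows any absolutely continuous latent law on the line.

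### 4.2 Approximation of functions and capacity of networks

Storing many bits in one weight and extracting them layer by layer is due to Bartlett, Maiorov and Meir [15]. The extraction of several bits per layer is from [16]. For function approximation, this technique gives the quadratic gain from depth found by Yarotsky [17], the rates in terms of $W^2L^2\log W$ of Shen, Yang and Zhang [18], and the Besov rates of Siegel [19]. The contrast between continuous and discontinuous weight selection also appears in [17]. Theorem 5 adapts the Borsuk–Ulam argument of DeVore, Howard and Micchelli [20].

Lemma 5(a) uses a grid on the parameters and a layerwise perturbation bound, as in [21] and in Vural and Karaca [22, Lemma 8 and Corollary 1], where the resulting entropy is quadratic in both width and depth. Lemma 5(b) uses the sign-pattern counts of [16] and [23].

**Remark 3.** Function approximation results apply to a generator once a transport map of known regularity is available. Assumption 1 concerns only the target measure. Lower bounds for functions do not transfer directly either, because a generator may use any map with the correct output law.

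### 4.3 Quantization and tree encodings

The radii and the greedy selection in Appendix A are variants of those of Mettu and Plaxton [24]. The comparison between such radii and facility location costs is due to Bădoiu et al. [25]. Cohen et al. [26] use trees to avoid logarithmic encoding costs. Indyk and Wagner [27] compress point sets by storing rounded displacements from previously decoded points. Our encoding also has to represent masses of very different sizes, which it does by tying each deposit to the current scale.

## 5 Conclusion

We have determined the worst-case Wasserstein approximation rate of deep ReLU generators with bounded weights. Accuracy $\epsilon$ on targets with quantization rate $k^{-1/s}$ requires $\Theta(d\epsilon^{-s})$ bits, and a sufficiently wide network can store and use $\Theta(W^2L^2\log W)$ bits. The gain over the earlier rate comes from high-precision weights that vary discontinuously with the target. Our results concern representation, and do not address whether a training algorithm finds such weights.

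## A Proof of Lemma 2

For each integer $m\ge1$ we construct a walk of length at most $C_0m$ with error at most $Cm^{-1/s}$. For $n\ge C_0$, the lemma follows by taking $m=\lfloor n/C_0\rfloor$ and appending zero instructions. For $n<C_0$, take $r_*=R=1$ and deposit all mass at the origin, which has error at most $1$.

**Truncation.** Let $R$ be the smallest power of two with $(R/2)^{p-q}\le m^{-p/s}$. Then $2\le R\le Cm^C$. Projecting $\mu$ onto $B(0,R/2)$ has $p$-th power cost at most
$$\int_{|x|>R/2}|x|^p\,d\mu\le(R/2)^{p-q}\le m^{-p/s}.$$
The projection is 1-Lipschitz, so it does not increase any $e_k$. We may therefore assume that $\mu$ is supported in $B(0,R/2)$.

Put $\alpha=s/(s+p)$. Let $r_*$ be the largest power of two not exceeding $m^{-1/(p\alpha)}$, and let $\theta=r_*^p$. Then
$$\theta^{-\alpha}\le Cm,\qquad m\theta\le m^{-p/s},\qquad\log(2R/r_*)\le Cm.\tag{2}$$
For $t>0$, the choice $k=\lceil t^{-\alpha}\rceil$ gives
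$$\Phi(t):=\inf_{k\ge1}\big(k+e_k(\mu)^p/t\big)\le1+2t^{-\alpha}.\tag{3}$$

**Local radii.** For $i\ge0$ and $x\in\mathbb R^d$, let $\rho_i(x)$ be the smallest $r\in2^{\mathbb Z}$ such that
$$r^p\mu(B(x,r))\ge2^{ip}\theta.$$
These functions are Borel measurable and satisfy
$$\rho_i\ge2^ir_*,\qquad\rho_i\le\rho_{i+1}\le2\rho_i.\tag{4}$$
On the support of $\mu$ we have $\rho_0\le R$. We claim that
$$\theta^{-1}\int\rho_0^p\,d\mu\le6^p\Phi(\theta)\le Cm.\tag{5}$$

Let $Q$ have at most $k$ points, let $v\in Q$ be nearest to $x$, and put $r=\rho_0(v)$. Every power of two that is at least $r+|x-v|$ bounds $\rho_0(x)$ from above. If $|x-v|>r/2$, this gives $\rho_0(x)\le6|x-v|$. Otherwise $\rho_0(x)\le2r$. By minimality of $r$ we have $\mu(B(v,r/2))<2^p\theta/r^p$, so the points of the second kind contribute at most $4^p\theta$ for each $v$. Hence
$$\int\rho_0^p\,d\mu\le4^pk\theta+6^p\int\operatorname{dist}(x,Q)^p\,d\mu,$$
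and (5) follows.

**Centers.** For each $i$, build a set $F_i$ by going through the powers of two $r\in[2^ir_*,R]$ in increasing order. At stage $r$, keep adding points $f$ with $\rho_i(f)=r$ for as long as the balls $B(f,2\rho_i(f))$, $f\in F_i$, can be kept disjoint.

If $Q$ has at most $k$ points, then at least $\#F_i-k$ of these balls miss $Q$. For each of them, $B(f,\rho_i(f))$ contributes at least $2^{ip}\theta$ to $\int\operatorname{dist}(x,Q)^p\,d\mu$. Thus the process terminates, and
$$\#F_i\le\Phi(2^{ip}\theta).\tag{6}$$
By maximality, every $x$ with $\rho_i(x)\le R$ has some $f\in F_i$ with
$$\rho_i(f)\le\rho_i(x),\qquad|x-f|\le4\rho_i(x).\tag{7}$$

**The tree.** A node is a pair consisting of a position and a scale. The root is $(0,R)$. The other nodes are the pairs $(f,r)$ with $r<R$ such that, for some $i$,
$$f\in F_i,\qquad r\in\{2^i\rho_i(f),\ 2^{i+1}\rho_i(f)\}.$$
By (4), only indices with $4^ir_*\le R$ contribute. Summing (6) over these indices and using (2) and (3), the number $T$ of nodes satisfies
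$$T\le C\big(\theta^{-\alpha}+\log(2R/r_*)\big)\le Cm.$$

*Claim.* If $r\le R$ is a power of two and $\rho_0(x)\le r$, then some node $(f,r)$ has $|x-f|\le8r$.

If $r=R$, the ball $B(x,R)$ meets the support of $\mu$, so the root works. Otherwise, (7) gives $f_0\in F_0$ with $\rho_0(f_0)\le r$ and $|x-f_0|\le4r$.

Suppose that $f_i\in F_i$ satisfies $\rho_i(f_i)\le2^{-i}r$. If $\rho_i(f_i)>2^{-i-2}r$, then $(f_i,r)$ is a node and we stop. If not, (4) gives $\rho_{i+1}(f_i)\le2^{-i-1}r$. Then (7) gives $f_{i+1}\in F_{i+1}$ with
$$\rho_{i+1}(f_{i+1})\le2^{-i-1}r,\qquad|f_i-f_{i+1}|\le4\cdot2^{-i-1}r.$$
The process stops because $\rho_i\ge2^ir_*$. The total distance travelled is at most $8r$, which proves the claim.

Every non-root node $(f,r)$ satisfies $\rho_0(f)\le r$. By the claim, we can choose for it a parent $(f',2r)$ with $|f-f'|\le16r$. This makes the nodes a rooted tree.

**Rounding the masses.** Using the claim, send the mass at each $x$ in the support to the first node, in a fixed order, that has scale $\rho_0(x)$ and lies within $8\rho_0(x)$ of $x$.

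Process the nodes in order of increasing scale. A non-root node of scale $r$ that holds mass $M$ keeps $\lfloor M/w(r)\rfloor$ deposits of size $w(r)$ and passes the remainder to its parent. The root keeps all of its mass $M$, which we count as $\lceil M/w(R)\rceil$ deposits.

A node of scale $r$ receives less than $w(r/2)=2^pw(r)$ from each child. By (5), the total number $K$ of deposits therefore satisfies
$$K\le1+\theta^{-1}\int\rho_0^p\,d\mu+2^pT\le Cm.$$
Mass kept at a node of scale $r$ has travelled at most $8(r+r/2+\cdots)\le16r$.

**The walk.** Traverse the tree depth first, beginning and ending at the root. At the last visit to a node, stay there for one additional step per deposit. Set $a_t=1$ on these steps and $a_t=0$ on all others. This gives a sequence $(f_t,r_t)$ of at most $2T+K\le C_0m$ steps. Only the final deposit at the root can overshoot total mass $1$, so the total lies in $[1,2]$.

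Suppose inductively that $|x_{t-1}-f_{t-1}|\le r_{t-1}$. Then
$$|f_t-x_{t-1}|\le16r_t+r_{t-1}\le18r_t.$$
Lemma 1 gives $b_t$ with $|x_t-f_t|\le r_t$. A non-root node satisfies $|f|\le R/2+r$ and $r\le R/2$, so $|x_t|\le2R$ at every step. We have thus defined a walk.

Its law is obtained from $\mu$ by moving the mass of each deposit of scale $r$ by at most $17r$. By (2), the $p$-th power cost is at most $17^p\theta K\le Cm^{-p/s}$. ∎

## B Proof of Lemma 3

Let $m=\lceil s\rceil\le d$ and $\lambda=2^{-m/s}\le1/2$. Let $I\ge1$ be the least integer with $n:=2^{mI}\ge t$. For a constant $\kappa\in(0,1)$, put $\delta=\kappa\lambda^{I-1}/4$ and
$$c_u=\kappa\sum_{i=0}^{I-1}\lambda^iu_i,\qquad u=(u_0,\dots,u_{I-1}),\quad u_i\in\{0,1\}^m\subset\mathbb R^d.$$
Since $\lambda^I=n^{-1/s}$, we have $\delta\ge cn^{-1/s}$. If two words first differ at index $i$, their points are at distance at least
$$\kappa\Big(\lambda^i-\sum_{l=i+1}^{I-1}\lambda^l\Big)\ge\kappa\lambda^{I-1}=4\delta.$$

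(a) For $k\ge n$ we have $e_k(\mu_y)=0$. For $k<n$, choose $j$ with $2^{mj}\le k<2^{m(j+1)}$. The sums of the first $j$ terms form at most $k$ centers. Every atom is within
$$\kappa(2\sqrt m+1)\lambda^j\le\kappa(2\sqrt m+1)\lambda^{-1}k^{-1/s}$$
of one of them. Take $\kappa=\lambda/(2\sqrt m+1)$. Then $e_k(\mu_y)\le k^{-1/s}$, and the case $k=1$ shows that the support lies in $B(0,1)$.

(b) By a volume comparison, $B(0,1)$ contains a set $\mathcal Y$ of $2^d$ points at mutual distances at least $1/2$. The binary entropy of $1/4$ is less than $0.82$. Hence the number of words in $\mathcal Y^n$ that differ from a given word in fewer than $n/4$ positions is at most
$$2^{0.82n}(2^d-1)^{n/4}\le2^{5dn/6}.\tag{8}$$
A greedy choice gives at least $2^{dn/6}$ words, any two of which differ in at least $n/4$ positions. If $y_u\ne y'_u$, the atom $c_u+\delta y_u$ is at distance at least $\delta/2$ from the support of $\mu_{y'}$. Therefore $\mathcal W_1(\mu_y,\mu_{y'})\ge\delta/8$. ∎

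## C Proof of Lemma 4

A real value can be carried through a layer as $\sigma(t)-\sigma(-t)$. We insert such layers between operations, so that their weights are not multiplied together. Absolute values, and minima of two or three values, need constant width, depth and weights. Call $z\in[0,1]$ *good* if it is at distance at least $\eta$ from every $S_t$. All identities below are for good $z$.

**Records.** Write $j_t$ as a difference of two bits, so that an instruction consists of $D+3$ bits. Split the walk into $dV^2J$ blocks of $kJ$ steps. The block following step $t_0$ has the interval $(S_{t_0},S_{t_0+kJ})$, which may be empty. Its record consists of:

- the coordinates of $x_{t_0}/(4R)$, each increased by $1/2$;
- the numbers $r_{t_0}/R$, $w(r_{t_0})$ and $S_{t_0}/2$;
- for each of the $D+3$ bit positions, the *stream* $\sum_{i=1}^{kJ}\beta_i4^{-i}$, where $\beta_i$ is that bit of instruction $t_0+i$.

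A record has $O(d)$ entries, all in $[0,1]$. Each good $z$ lies in the interval of exactly one block.

**Selecting the record.** Divide the blocks into $J$ groups, and each group into $dV$ runs of $V$ consecutive blocks. Fix a group. Let $(\alpha_u,\omega_u)$ be the interval spanned by run $u$. Let $(\alpha_{uv},\omega_{uv})$ and $(y_{uvl})_l$ be the interval and the record of the $v$-th block of that run. First compute
$$\chi_u=\sigma\big(\min\{\eta,\ z-\alpha_u,\ \omega_u-z\}\big)=\eta\,\mathbf 1\{\alpha_u<z<\omega_u\}.$$
Then, for each $v$ and $l$, compute
$$\sigma\Big(\min\Big\{\eta\sum_u\chi_uy_{uvl},\ \ \eta z-\sum_u\chi_u\alpha_{uv},\ \ \sum_u\chi_u\omega_{uv}-\eta z\Big\}\Big).\tag{9}$$
There are three cases.

- If $z$ lies in block $v$ of run $u$, the last two arguments are at least $\eta^2$, so (9) equals $\eta^2y_{uvl}$.
- If $z$ lies in a block of this group with a different index $v$, one of the last two arguments is negative, so (9) is zero.
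- If $z$ lies outside the group, the first argument is zero, so (9) is zero.

This computation has width $O(dV)$, constant depth and constant weights. Process the groups one after another, carrying $z$ and accumulating (9) over $v$ and over the groups. After $O(J)$ layers we have $\eta^2$ times the correct record. Multiplying by $\eta^{-2}$ takes $O(1+\log(1/\eta)/\log(dV))$ further layers with weights at most $dV$.

**Replaying the block.** We use $J$ rounds, each executing $k$ instructions. A round that starts after step $t$ receives the unread parts of the streams, the values $r_t/R$, $w(r_t)$ and $z-S_t$, and an accumulator in $\mathbb R^d$. The accumulator is initially zero.

Streams with a given prefix of $k$ bits lie in an interval of length $4^{-k}/3$. These $2^k$ intervals are separated by gaps of at least $\frac23\,4^{-k}$. Each of the first $k$ bits is therefore a piecewise linear function of the stream, with slopes $O(4^k)$ and a common set of $2^{k+1}$ breakpoints. One hidden layer of width $O(2^k)$ gives all $k$ bits. The unread part of a stream $\xi$ then becomes $4^k(\xi-\sum_{i\le k}\beta_i4^{-i})$.

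For $1\le i\le k$, put $h_i=j_{t+1}+\dots+j_{t+i}$. For $y\in[0,1]$ and an integer $h$, we have $\sigma(y-|h|)=y\mathbf 1\{h=0\}$. Hence
$$\frac{r_{t+i}}R=\sum_{h=-k}^k2^h\,\sigma\Big(\frac{r_t}R-|h_i-h|\Big),\qquad w(r_{t+i})=\sum_{h=-k}^k2^{-ph}\,\sigma\big(w(r_t)-|h_i-h|\big).$$
The product of $y\in[0,1]$ and a bit $\beta$ is $\sigma(y+\beta-1)$. We can thus compute each $a_{t+i}w(r_{t+i})$, and then each $z-S_{t+i}$. Finally, for $i\le k$ and $l\le D$, compute
$$\min\Big\{\eta\frac{r_{t+i}}Rb_{t+i,l},\ \sigma(z-S_{t+i-1})\Big\}=\eta\frac{r_{t+i}}Rb_{t+i,l}\,\mathbf 1\{z>S_{t+i-1}\}.$$
Sum these vectors over $i$, apply $H$, and add the result to the accumulator.

A round has constant depth, width $O(D2^k+k^2)=O(dV)$, and weights $O(4^k+2^{pk})=O(V)$.

**Output.** Let $t$ be the step with $S_{t-1}<z<S_t$. Then $z>S_{i-1}$ holds exactly for $i\le t$. After all rounds, the accumulator therefore equals
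$$\frac\eta R\sum_{i=t_0+1}^t(x_i-x_{i-1})=\frac\eta R\big(G(z)-x_{t_0}\big).$$
Multiply it by $1/\eta$ and add $x_{t_0}/R$, which has been carried from the record. Then clip each coordinate to $[-2,2]$ and multiply by $R$. These operations take $O(1+\log(R/\eta)/\log(dV))$ layers. The output lies in $[-2R,2R]^d$ for every real input, and equals $G(z)$ for good $z$. ∎

## D Proof of Theorem 2

Only the first latent coordinate is used. Let $V=\lfloor W/(C_1d)\rfloor\ge2$ and $J=\lfloor L/C_1\rfloor\ge1$, where the constant $C_1$ is chosen at the end. Define $n$ as in Lemma 4, so that
$$n\ge c\,W^2L^2\log(W/d)/d.$$
Take the walk of length $n$ given by Lemma 2, and set
$$\zeta=\frac{n^{-p/s}}{(4R\sqrt d)^p},\qquad\eta=\frac\zeta{2(n+1)}.$$
Since $R\le Cn^C$, we have $\log(R/\eta)\le C\log(dVJ)\le CJ\log(dV)$. The network $g$ of Lemma 4 therefore has depth $O(J)$.

The functions $g$ and $G$ differ on a subset of $[0,1]$ of measure at most $\zeta$, and by at most $4R\sqrt d$ there. For uniform noise, their laws are thus within $n^{-1/s}$ in $\mathcal W_p$. The total error is at most $Cn^{-1/s}$.

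For Gaussian noise $Z$, we first produce an almost uniform variable. Let $\tau(t)=\operatorname{dist}(t,\mathbb Z)$, and let $K=(dV)^h$ be the smallest power of $dV$ that is at least $2/\zeta$. Then $h=O(J)$. The fractional part of $KZ$ has density $K^{-1}\sum_j\varphi((t+j)/K)$, where $\varphi$ is the Gaussian density. This Riemann sum differs from $1$ by at most $1/K$, because $\varphi$ has total variation less than $1$. Hence $2\tau(KZ)$ is within $1/K$ of the uniform law in total variation.

For integers $b$ we have $\tau(b\,\tau(t))=\tau(bt)$. On the event $|Z|\le K$, we can therefore compute $\tau(KZ)$ by forming $\tau(Z/K)$ and applying $t\mapsto\tau(dVt)$ a total of $2h$ times. On $[0,1/2]$, this map needs $O(dV)$ units with weights $O(dV)$. The event fails with probability at most $K^{-2}$. The resulting input to $g$ is thus within $\zeta$ of uniform in total variation, which adds at most $n^{-1/s}$ to the error.

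The whole network has width and weights $O(dV)$ and depth $O(J)$, with constants independent of $C_1$. For $C_1$ large enough, it belongs to $\mathcal G(W,L,W)$. ∎

## E Proof of Lemma 5

Choose networks $g_i$ with $\mathcal W_1(\mu_i,(g_i)_\#\nu)<\epsilon$. Pad every hidden layer to width $W$. There are then at most $L$ architectures, each with $P\le(L+1)W(W+1)$ parameters.

**(a)** Consider two networks with the same architecture whose parameters differ by at most $\delta$ entrywise. Let $h_l$ and $h'_l$ be their outputs at layer $l$ on the input $z$, and put $B_0=1+\|z\|_\infty$. Since $AW\ge2$, induction gives
$$1+\|h'_l\|_\infty\le(2AW)^lB_0.$$
We also have
$$\|h_l-h'_l\|_\infty\le AW\|h_{l-1}-h'_{l-1}\|_\infty+\delta W(1+\|h'_{l-1}\|_\infty).$$
A second induction yields $\|h_l-h'_l\|_\infty\le\delta(2AW)^lB_0$. The two generated laws are therefore within $\epsilon$ in $\mathcal W_1$ if
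$$\delta=\frac\epsilon{\sqrt d\,(1+W)(2AW)^{L+1}}.$$
Partition $[-A,A]^P$ into cubes of side at most $\delta$. No two of the $g_i$ share an architecture and a cube, since their targets would then be within $3\epsilon$. Hence $M\le L\lceil2A/\delta\rceil^P$, which proves (a).

**(b)** Let $\pi$ be the coordinatewise projection onto $[-1,1]^d$. By Kantorovich duality, for each pair $i<j$ there is a 1-Lipschitz function $f_{ij}$ with $\int f_{ij}\,d(\mu_i-\mu_j)>5\epsilon$. Subtract $f_{ij}(0)$, truncate the values to $[-1,1]$, and compose with $\pi$. This leaves the integral unchanged, and gives $|f_{ij}|\le1$ and $f_{ij}=f_{ij}\circ\pi$.

By Hoeffding's inequality and a union bound, there are $m=\lceil2\epsilon^{-2}\log(4M^2)\rceil$ latent points $z_t$ with the following property. For all $i<j$, the averages of $f_{ij}\circ g_i$ and $f_{ij}\circ g_j$ over these points are within $\epsilon$ of their expectations under $\nu$.

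Take a grid in $[-1,1]$ that contains both endpoints, has mesh at most $\epsilon/\sqrt d$, and has $K\le2+2\sqrt d/\epsilon$ points. The *signature* of a network $g$ lists the signs of $g(z_t)_l-v$ over all $t$, all coordinates $l$ and all grid points $v$. If $g_i$ and $g_j$ had the same signature, then $|\pi g_i(z_t)-\pi g_j(z_t)|\le\epsilon$ for every $t$. This would give $\int f_{ij}\,d(\mu_i-\mu_j)\le5\epsilon$. The $M$ signatures are therefore distinct.

We count signatures with the following consequence of Warren's theorem [23]: $N$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables realize at most $(8e\Delta N)^P$ sign vectors in $\{-1,0,1\}^N$.

Fix an architecture. Once the signs of all preactivations before layer $l$ are fixed at every $z_t$, the preactivations of layer $l$ are fixed polynomials of degree at most $l$ in the parameters. Applying the sign bound to each layer in turn, and then to the output, gives
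$$M\le L\,\big(8e(L+1)mW\big)^{PL}\,\big(8e(L+1)mdK\big)^P.$$
Thus $\log M\le CPL\gamma$.

Alternatively, for each $z_t$ and each of the at most $2^{WL}$ on/off assignments to the hidden units, list the polynomials that give the preactivations and the output comparisons under that assignment. Their signs determine the true assignment layer by layer, and then the signature. Therefore
$$M\le L\,\big(8e(L+1)\,m\,2^{WL}(WL+dK)\big)^P,$$
which gives $\log M\le CP(WL+\gamma)$. ∎

## F Proof of Theorem 3

Put $N=W^2L^2\Lambda$, and note that $N\ge\max\{d,WL\}$. We first record a consequence of Lemma 5.

*Claim.* For every $c_0>0$ there is $K=K(c_0,s)\ge3$ with the following property. If $dn\ge KN$, $\epsilon\ge c_0n^{-1/s}$, and $M\le2^{dn}$ targets satisfy the hypotheses of Lemma 5, then $M\le2^{dn/12}$.

To see this, put $K'=dn/N$. With constants now also depending on $c_0$, we have
$$\gamma\le C\log(dn)=C(\log K'+\log N).$$
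If $\Lambda=\log(WL)$, then $\log N\le C\Lambda$. If $\Lambda=W$ or $\Lambda=\log(AW)$, then $\log N\le CL\Lambda$. In each case the corresponding bound of Lemma 5 gives
$$\log M\le CN(1+\log K')=C\,dn\,\frac{1+\log K'}{K'}.$$
The claim follows by taking $K$ large.

Now apply Lemma 3 with $t=KN/d$, and set $\epsilon=\delta/50$. Its $\lceil2^{dn/6}\rceil$ targets are more than $5\epsilon$ apart. By the claim, they cannot all have approximation error below $\epsilon$. Since $\epsilon\ge cn^{-1/s}\ge c(d/N)^{1/s}$, this proves (1). ∎

## G Proof of Theorem 4

Let $m=\lfloor s\rfloor+1\le d$, $\lambda=2^{-m/s}<1/2$ and $\kappa=(1-2\lambda)/4$. Give every nonempty finite word $u$ over $\{0,1\}^m$ an independent label $y_u$, uniform on the set $\mathcal Y$ of Appendix B. Given the labels, let $\mu$ be the law of
$$\kappa'\sum_{i\ge0}\lambda^i\big(u_i+\kappa\,y_{u_0\dots u_i}\big),$$
where the $u_i$ are independent and uniform on $\{0,1\}^m$. Truncating the series as in Appendix B shows that, for a small constant $\kappa'$, the measure $\mu$ always belongs to $\mathcal P_{d,s}$ and is supported in $B(0,1)$.

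Fix $I\ge1$, put $n=2^{mI}$, and condition on all labels except those of the $n$ words of length $I$. Consider two choices $y,y'\in\mathcal Y^n$ of the remaining labels, with measures $\mu^y$ and $\mu^{y'}$. Each measure has one component of mass $1/n$ for each word $u$ of length $I$. The two components for $u$ differ by the translation $\kappa'\kappa\lambda^{I-1}(y_u-y'_u)$.

Let $X_u$ be the union of the supports of these two components. Its diameter is at most $C\lambda^I$. If $u$ and $u'$ first differ at index $i$, then
$$\operatorname{dist}(X_u,X_{u'})\ge\kappa'\lambda^i\,\frac{1-2\lambda-2\kappa}{1-\lambda}\ge c\lambda^I.$$
On $X_u$ define $f(x)=\langle x-x_u,v_u\rangle$. Here $x_u\in X_u$ is fixed, and $v_u$ is the unit vector along $y_u-y'_u$, or zero if the labels agree. The diameter and distance bounds show that $f$ is $C$-Lipschitz on $\bigcup_uX_u$. Hence
$$\mathcal W_1(\mu^y,\mu^{y'})\ge c\lambda^I\,\frac1n\sum_u|y_u-y'_u|.$$
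For a small constant $c_0$, choices that differ in at least $n/4$ positions therefore give measures more than $5\epsilon_I$ apart, where $\epsilon_I=c_0n^{-1/s}$.

Fix $(W,L)$ with $KN\le dn$, in the notation of Appendix F. Among the choices $y$ with approximation error below $\epsilon_I$, take a maximal family with mutual Hamming distances at least $n/4$. By the claim in Appendix F, it has at most $2^{dn/12}$ members. By maximality and (8), the probability that the error is below $\epsilon_I$ is at most
$$2^{dn/12}\,2^{-dn/6}=2^{-dn/12}.$$

There are at most $(dn)^2$ such pairs $(W,L)$, and there are none unless $dn\ge K$. The probability of a failure at any level $I$ is thus at most $\sum_{j\ge K}j^22^{-j/12}$, which is less than $1$ after increasing $K$.

Fix labels with no failure. Given $(W,L)$, take the least $I\ge1$ with $dn\ge KN$. Then $n\le CN/d$, and the error is at least $\epsilon_I\ge c(d/N)^{1/s}$. ∎

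## H Proof of Theorem 5

Apply Lemma 3 with $t=4P/d$. Choose a subspace $E\subset(\mathbb R^d)^n$ of dimension $dn/2\ge P+1$ that intersects trivially each subspace of vectors supported on $n/2$ given blocks. A generic subspace has this property. By compactness, there is $\xi>0$ such that every unit vector of $E$ has at least $n/2$ blocks of norm at least $\xi$.

For a unit vector $y\in E$, put $\hat y_u=y_u/\max\{\xi,|y_u|\}$. The map $y\mapsto\Theta(\mu_{\hat y})$ is continuous on a sphere of dimension at least $P$. By the Borsuk–Ulam theorem, $\Theta(\mu_{\hat y})=\Theta(\mu_{-\hat y})$ for some $y$.

At least half of the blocks of $\hat y$ are unit vectors. The corresponding atoms of $\mu_{\hat y}$ are at distance at least $2\delta$ from the support of $\mu_{-\hat y}$, so $\mathcal W_1(\mu_{\hat y},\mu_{-\hat y})\ge\delta$. Both targets receive the same approximation. One of them therefore has error at least $\delta/2\ge c(d/P)^{1/s}$. ∎
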